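# Rank-adaptive covariance testing in proportional dimension: normal limits and minimax power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In biomedical studies, two covariance matrices often have to be compared when the number of features $p$ is comparable to the sample size $n$. Rank-Adaptive Covariance Testing (RACT) does this through the Ky-Fan($k$) norms of the difference of the sample covariances. Its existing theory requires $p=o(\sqrt n)$ and a population difference of bounded rank with separated eigenvalues of constant size. In this paper, we treat Gaussian data with any $p=O(n)$ and a difference of any rank. We prove a quantitative central limit theorem for the Ky-Fan($k$) statistic that needs only one spectral gap, and none when $k$ is large. We also determine when centering at the population norm is valid. For equal group sizes, we show that the minimum $p$-value form of RACT, run over all $k$, attains the minimax Frobenius separation rate $\sqrt{p/n}$ up to a factor $\sqrt{\log p}$. For unequal group sizes RACT can lose all power. A simple modification repairs this and removes the logarithm.

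## 1 Introduction

### 1.1 Covariance testing with many features

Differences in covariance distinguish gene networks across tumor types and imaging data across scanners. For such problems, Veitch, He and Park (2023), henceforth VHP, test $H_0:\Sigma_1=\Sigma_2$ by combining the statistics $T_k=\|\widehat\Sigma_1-\widehat\Sigma_2\|_{(k)}$. Here $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. Their Theorem 1 states that

$$\frac{\sqrt n}{\omega_{1:k}}\left\{T_k-\|\Sigma_1-\Sigma_2\|_{(k)}\right\}\xrightarrow{d}\mathcal N(0,1)\tag{1}$$

for an explicit $\omega_{1:k}$, and that the combined test is consistent. It assumes $p=o(\sqrt n)$, whereas their simulations use $p=5n$.

### 1.2 Beyond low-rank structure

That theorem also requires $\Sigma_1-\Sigma_2$ to have bounded rank, with nonzero eigenvalues separated from zero and from one another. Its consistency statement concerns boundedly many norms and a threshold taken from the true null distribution. It leaves open the power of the permutation test used in practice, and the case of a weak signal spread over many directions.

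### 1.3 Literature review

Koltchinskii (2021) gives normal approximations for smooth functionals of one sample covariance when $p=o(n)$. For $p\asymp n$, the matrix $\widehat\Sigma_1-\widehat\Sigma_2$ belongs to the class studied by Fan, Johnstone and Sun (2018). They prove normality of a simple isolated outlier, with closed-form mean and variance, when each covariance is a bounded-rank perturbation of a multiple of the identity. Fan, Sun and Wang (2021) allow general covariances and obtain first-order limits. Bao, Pan and Zhou (2013) treat sums of a fixed fraction of the ordered eigenvalues of a Wigner matrix. Like them, we compare a partial sum with a thresholded linear statistic.

On the testing side, the Frobenius rate $\sqrt{p/n}$ is known from U-statistics designed for that norm (Li and Chen, 2012; Cai and Ma, 2013). Lam, Dörnemann and Dette (2025) combine such a U-statistic with leading eigenvalues. We know of no earlier result showing that Ky-Fan tests attain this rate.

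### 1.4 Our contributions

We strengthen both parts of the theorem of VHP. Theorem 1 gives a normal approximation for $p=O(n)$, general covariances, growing $k$, and shrinking or absent gaps. Corollary 1 gives the exact range of (1). Theorem 2 replaces consistency by finite-sample power guarantees for the permutation tests, at the minimax rate and at every rank. Proposition 3 shows that the rate cannot be improved and that unbalanced designs need a correction.

Section 2 defines the tests, Section 3 states the results, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and setup

We observe independent samples of sizes $n_1,n_2$ from $\mathcal N_p(0,\Sigma_1)$ and $\mathcal N_p(0,\Sigma_2)$. Sample covariances are centered within groups and have divisor $m_s=n_s-1$. Put

$$n=n_1+n_2,\quad \Delta=\Sigma_1-\Sigma_2,\quad M=\widehat\Sigma_1-\widehat\Sigma_2,\quad \nu=\sqrt{p/n},\quad d=\min(p,n-2).$$

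Singular values $\sigma_i(\cdot)$ are in decreasing order, with $\sigma_{p+1}=0$, and $\hat\sigma_i=\sigma_i(M)$. We write $\|\cdot\|$ for the operator norm and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$.

### 2.2 Adaptive Ky-Fan($k$) statistics

Draw $B$ independent uniform permutations of the group labels. Let $T_k^{(b)}$ be the statistic for the $b$th permuted dataset, and let $T_k^{(0)}=T_k$. Given an index set $\mathcal K$, VHP propose

$$T^{(b)}_{\rm RACT}=\max_{k\in\mathcal K}\frac{T_k^{(b)}-\hat\mu_k}{\hat s_k},\qquad T^{(b)}_{{\rm min}p}=\min_{k\in\mathcal K}\frac{\#\{0\le b'\le B:T_k^{(b')}\ge T_k^{(b)}\}}{B+1}.$$

Here $\hat\mu_k$ and $\hat s_k$ are the mean and standard deviation of $T_k^{(1)},\dots,T_k^{(B)}$. A ratio with zero denominator is $0$ or $\pm\infty$ according to the sign of its numerator. VHP use the second statistic in their simulations and data analyses. They omit the observed data when ranking a permuted dataset, and our power results hold under either convention.

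They take $\mathcal K=\{1,\dots,K\}$, where $K$ is $\min(n,p)$ or a smaller value chosen from the data. We add the statistic $T_0=|\operatorname{tr}M|$ and define

$$\mathcal K^*=\begin{cases}\{1,\dots,\min(n,p)\},&n_1=n_2,\\ \{0,1,\dots,\min(n,p)\},&n_1\ne n_2.\end{cases}$$

We also consider a version that centers without rescaling:

$$T^{(b)}_{\max}=\max_{k\in\mathcal K^*}\Big|T_k^{(b)}-\frac1{B+1}\sum_{b'=0}^BT_k^{(b')}\Big|.$$

### 2.3 Permutation testing

For each statistic, the $p$-value is the fraction of $b\in\{0,\dots,B\}$ whose value is at least as extreme as the observed one. Small values are extreme for $T_{{\rm min}p}$, and large values for the other two. The test rejects when the $p$-value is at most $\alpha$.

## 3 Theoretical analysis

**Condition 1.** For a fixed $\gamma\ge2$: (i) $n_1,n_2\ge\max(2,n/\gamma)$; (ii) $p\le\gamma n$; (iii) the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/\gamma,\gamma]$.

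Parts (i) and (iii) are as in VHP, and nothing is assumed about the rank of $\Delta$. Constants $c,C>0$ depend only on $\gamma$ unless stated otherwise.

### 3.1 Null hypothesis $\Sigma_1=\Sigma_2$

**Proposition 1.** *The tests based on $T_{\max}$, and on $T_{{\rm min}p}$ with $\mathcal K=\mathcal K^*$, have Type I error at most $\alpha$.*

This is the standard permutation argument. Both statistics treat the $B+1$ datasets symmetrically, and these datasets are exchangeable under $H_0$.

### 3.2 Distribution of $T_k$ under both hypotheses

Let $\mathcal W(F)$ be the Wasserstein-1 distance between $(F-\mathrm EF)/\sqrt{\operatorname{Var}F}$ and $\mathcal N(0,1)$. Define the expected sample gap and the population gap by

$$\bar g_k=\mathrm E(\hat\sigma_k-\hat\sigma_{k+1}),\qquad g_k=\sigma_k(\Delta)-\sigma_{k+1}(\Delta).$$

**Theorem 1.** *Under Condition 1, for every $1\le k\le d$,*

$$\mathcal W(T_k)\le C\min\left\{\frac{p^{1/4}}{\sqrt n\,\bar g_k},\ \frac{p^{19/20}}{k}\right\}.$$

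*Moreover, $\bar g_k\ge g_k-C\nu$.*

When $p\asymp n$, the first bound gives normality as soon as $\bar g_k\gg n^{-1/4}$. Ties among the top $k$ singular values are allowed. The second bound needs neither a gap nor a signal. In particular, the standardized null distribution of $T_k$ is asymptotically normal for $k\gg p^{19/20}$, whatever the common covariance satisfying Condition 1.

We next relate the mean and variance to population quantities. When $g_k>0$, let $U_k,V_k$ contain the leading $k$ left and right singular vectors of $\Delta$. Put $Q=V_kU_k^\top$, which is symmetric. The variance in (1) is

$$\omega_{1:k}^2=2\sum_{s=1}^2\frac n{n_s}\operatorname{tr}\{(Q\Sigma_s)^2\}.$$

**Proposition 2.** *Under Condition 1, if $k\le d$ and $g_k>0$, then*

$$\left|\frac{\sqrt{n\operatorname{Var}T_k}}{\omega_{1:k}}-1\right|\le\frac{C\nu}{g_k},\qquad c\,\frac{k(p-k)}n\le \mathrm ET_k-\|\Delta\|_{(k)}\le C\,\frac{kp}{ng_k}.$$

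**Corollary 1.** *Let $n\to\infty$ under the assumptions of Proposition 2.*

*(a) If $g_k/\nu\to\infty$, then $\sqrt n\,(T_k-\mathrm ET_k)/\omega_{1:k}\xrightarrow{d}\mathcal N(0,1)$.*

*(b) If $kp^2=o(ng_k^2)$, then (1) holds.*

*(c) If $k\le p/2$ and $g_k$ is bounded away from zero, then (1) holds if and only if $kp^2=o(n)$.*

Part (b) contains the limit theorem of VHP. Their gap assumption has to be read as separating singular values, since $U_k$ is otherwise undefined. For bounded $k$ and a fixed gap, $p=o(\sqrt n)$ is thus exactly the range of their centering. Their variance remains correct for all $p=o(n)$.

### 3.3 Alternative hypotheses $\Sigma_1\ne\Sigma_2$

**Theorem 2.** *Assume Condition 1 and fix $\alpha,\beta\in(0,1)$. Let $B\ge2/\alpha$ for $T_{\rm RACT}$ and $T_{\max}$, and $B\ge6\min(n,p)/\alpha$ for $T_{{\rm min}p}$. There is $C_*=C_*(\alpha,\beta,\gamma)$ such that the permutation test has power at least $1-\beta$ in each of the following cases.*

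*(a) The statistic is $T_{\rm RACT}$ or $T_{{\rm min}p}$ with any $1\le K\le\min(n,p)$, possibly data-dependent, and $\|\Delta\|\ge C_*\sqrt{p/n}$.*

*(b) The statistic is $T_{{\rm min}p}$ with $\mathcal K=\mathcal K^*$, and $\|\Delta\|_F\ge C_*\sqrt{p\log(ep)/n}$.*

*(c) The statistic is $T_{\max}$, and $\|\Delta\|_F\ge C_*\sqrt{p/n}$.*

For signals of constant size, part (a) extends consistency from $p=o(\sqrt n)$ to $p=o(n)$. The same is true for the oracle threshold of VHP (Remark 1 in the Appendix).

Parts (b) and (c) go much further. They allow every singular value of $\Delta$ to be of order $n^{-1/2}$, up to the logarithm in (b). This is a factor $\sqrt p$ below the noise level $\nu$. When $n_1=n_2$, part (b) concerns the procedure of VHP with $K=\min(n,p)$, without modification.

**Proposition 3.** *(a) For each $\epsilon>0$ there is $c_*=c_*(\epsilon,\gamma)>0$ with the following property. Every level-$\alpha$ test has power at most $\alpha+\epsilon$ at some pair satisfying Condition 1 for which $\Delta$ has rank one and $\|\Delta\|=\|\Delta\|_F=c_*\sqrt{p/n}$.*

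*(b) Let $n_1=2n_2\to\infty$, $\Sigma_1=2I$, $\Sigma_2=I$ and $p=\gamma_0n$, where $\gamma_0$ is a sufficiently large fixed integer. Let $\log B=o(n)$. For any choice of $\mathcal K=\{1,\dots,K\}$, the $p$-values of $T_{\rm RACT}$ and $T_{{\rm min}p}$ equal one with probability tending to one.*

Part (a) is a standard lower bound (compare Cai and Ma, 2013). It shows that $T_{\max}$ is minimax rate optimal over $\{\operatorname{rank}\Delta\le r\}$ for all $r$ at once. Part (b) explains why $T_0$ is added for unequal groups. Without it, RACT can miss a doubling of the whole covariance matrix.

## 4 Discussion

RACT was designed for low-rank differences, but it also detects diffuse ones. The reason is Ky Fan's dominance principle: an excess in Frobenius norm forces an excess in some Ky-Fan norm. Our proof shows that this excess is larger than the permutation fluctuations of all the norms together.

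Several questions remain. The default rule of VHP, which chooses $K$ to explain 80% of the variation, is covered by Theorem 2(a) only. We do not claim that the exponents in Theorem 1 or the logarithm in Theorem 2(b) are optimal. Beyond the ranges in Corollary 1, Theorem 1 uses the exact mean and variance, for which we give no closed form. Non-Gaussian data and $p/n\to\infty$ are not treated.

# Appendix: Proofs of results in Section 3

## A.1 Preliminaries

Standard matrix facts are in Bhatia (1997). We use four results about a standard Gaussian array $G$. The functions to which we apply them have polynomial growth, as do the derivatives involved.

- **(G1)** For locally Lipschitz $F$ and even $q$, $\|F-\mathrm EF\|_{L^q}\le\sqrt{q-1}\,\big\||\nabla F|\big\|_{L^q}$ (Nourdin et al., 2009, Proposition 3.1).
- **(G2)** For smooth $F$, $\mathcal W(F)\le 2\big\||\nabla F|\big\|_{L^4}\big\|\|\nabla^2F\|\big\|_{L^4}/\operatorname{Var}F$ (Nourdin et al., 2009, Theorem 1.1, following Chatterjee, 2009).
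- **(G3)** For locally Lipschitz $F$ and a smooth vector field $V$, $(\mathrm E\langle\nabla F,V\rangle)^2\le\operatorname{Var}(F)\,\mathrm E(|V|^2+\|DV\|_{\rm HS}^2)$. This is integration by parts, Cauchy–Schwarz and the variance bound for the divergence (Nualart, 2006, Proposition 1.3.1). Lower bounds of this kind go back to Cacoullos (1982).
- **(G4)** If $G$ is $a\times b$ with $a\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Consider a fixed relabeling that moves $j$ observations from each sample to the other group. The resulting difference of sample covariances is

$$M_j=Z^\top WZ,\qquad W=\operatorname{diag}(\Pi_1/m_1,-\Pi_2/m_2),$$

where $\Pi_s$ is the centering projection on $\mathbb R^{n_s}$. Row $a$ of $Z$ is row $a$ of $G$ times $\Sigma_{(a)}^{1/2}$, with $\Sigma_{(a)}\in\{\Sigma_1,\Sigma_2\}$. A *cell* is the set of rows with a given group and a given sample of origin. Note that $M_0=M$.

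Put $\xi=1+\|G\|/\sqrt n$. By (G4), $\mathbb P(\xi>C)\le e^{-n}$, and $\|\xi\|_{L^q}\le C$ for $q=O(n)$. The derivative of $G\mapsto M_j$ has norm at most $C\xi/\sqrt n$ between Frobenius norms. If $\phi$ is $L$-Lipschitz in Frobenius norm, (G1) therefore gives

$$\|\phi(M_j)-\mathrm E\phi(M_j)\|_{L^q}\le CL\sqrt{q/n},\qquad 2\le q=O(n).\tag{2}$$

By Mirsky's inequality, a sum of $l$ consecutive singular values is $\sqrt l$-Lipschitz. Taking $q\asymp nu^2$ in (2) yields, for bounded $u$,

$$\mathbb P(|\hat\sigma_i-\mathrm E\hat\sigma_i|\ge u)\le Ce^{-cnu^2}.\tag{3}$$

Finally,

$$\mathrm EM_j=\Big(1-\frac{jn}{n_1n_2}\Big)\Delta,\qquad \big\|\|M_j-\mathrm EM_j\|\big\|_{L^4}\le C\nu.\tag{4}$$

For the bound, apply (G4) to the uncentered sum of squares in each of the four cells. The two sample-mean terms have $L^4$ norm at most $Cp/n\le C\nu$.

## A.2 Proof of Theorem 1

Weyl's inequality and (4) give $\bar g_k\ge g_k-C\nu$. Since $\mathcal W\le2$ and $\bar g_k\le C$, we may assume that $n$ exceeds a large constant.

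In this section and the next, use the Wishart representation $\widehat\Sigma_s=X_s^\top X_s/m_s$, where $X_s=G_s\Sigma_s^{1/2}$ and $G_s$ is $m_s\times p$ standard Gaussian. Stack the blocks as $X$ and $G$, and define $\xi$ from this $G$. The sign $\pm$ is $+$ for $s=1$ and $-$ for $s=2$. Almost surely $M$ has rank $d$, because its rank is at most $d$ and a $d\times d$ minor is a nonzero polynomial in $X$.

Let $(\lambda_i,u_i)$ be the eigenpairs of $M$, ordered so that $|\lambda_i|=\hat\sigma_i$. Define

$$\widehat Q=\sum_{i\le k}\operatorname{sign}(\lambda_i)u_iu_i^\top,\qquad w_i=u_i^\top(\widehat\Sigma_1+\widehat\Sigma_2)u_i.$$

The derivative of $M$ in a direction $H$ is

$$\dot M[H]=\sum_s\pm\, m_s^{-1}\big(X_s^\top H_s\Sigma_s^{1/2}+\Sigma_s^{1/2}H_s^\top X_s\big).$$

Recall the duality

$$\|A\|_{(k)}=\max\{\langle Q',A\rangle:\|Q'\|\le1,\ \|Q'\|_{(p)}\le k\}.\tag{5}$$

As $\widehat Q$ attains the maximum for $M$, the derivative of $T_k$ is $\langle\widehat Q,\dot M[H]\rangle$ wherever it exists, hence almost everywhere.

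Let $v_{il}$ be the sum of $(u_i^\top\dot M[H]u_l)^2$ over an orthonormal basis of directions $H$. Then

$$v_{il}=\sum_sm_s^{-2}\|X_s(u_iu_l^\top+u_lu_i^\top)\Sigma_s^{1/2}\|_F^2\in[cw_i/n,\ C\xi^2/n].\tag{6}$$

Let $h$ be smooth and nondecreasing, with $|h|\le1$ and bounded derivative. Write $h_{il}\ge0$ for its divided difference at $(\lambda_i,\lambda_l)$, and put

$$\Gamma_h=\sum_{i,l}h_{il}v_{il},\qquad r_h=\big\|\|h(M)\|_{(p)}\big\|_{L^4}\le p.$$

Let $F=\operatorname{tr}f(M)$ with $f'=h$. The Daleckii–Krein formula gives

$$\nabla^2F[H,H]=\sum_{i,l}h_{il}(u_i^\top\dot M[H]u_l)^2+2\sum_s\pm\, m_s^{-1}\langle h(M),\Sigma_s^{1/2}H_s^\top H_s\Sigma_s^{1/2}\rangle.\tag{7}$$

So the Laplacian of $F$ is $\Gamma_h+2\langle h(M),\Delta\rangle$, while $\langle G,\nabla F\rangle=2\langle h(M),M\rangle$. These have equal expectations by Gaussian integration by parts. With (4),

$$\mathrm E\Gamma_h=2\mathrm E\langle h(M),M-\Delta\rangle\le C\nu r_h.\tag{8}$$

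We first use (8) to show that eigenvalues cannot cluster.

**Lemma 1.** *Let $I$ be an interval of length $\epsilon\nu$, with $0<\epsilon\le1$. The number $N_I$ of nonzero eigenvalues of $M$ in $I$ satisfies $\mathrm EN_I\le Cp(\epsilon^{1/4}+1/n)$.*

**Proof.** Take $h(x)=\tanh\{(x-x_0)/(\epsilon\nu)\}$ with $x_0\in I$. Its divided differences on $I$ are at least $c/(\epsilon\nu)$. By (6) and (8),

$$\mathrm E\Big(N_I\sum_{\lambda_i\in I\setminus\{0\}}w_i\Big)\le C\epsilon p^2.$$

Let $L_t$ count the nonzero eigenvalues of $X^\top X/n$ below $t$. The vectors $u_i$ in the sum are orthonormal and lie in the row space of $X$, and $\widehat\Sigma_1+\widehat\Sigma_2\succeq X^\top X/n$. By Ky Fan's minimum principle the sum is at least $t(N_I-L_t)_+$. Hence $t\,\mathrm E(N_I-L_t)_+^2\le C\epsilon p^2$, and

$$\mathrm EN_I\le \mathrm EL_t+Cp\sqrt{\epsilon/t}.$$

Let $d'=\max(p,n-2)$. Take whichever of $X,X^\top$ is $d'\times d$, and delete $l$ columns to obtain $Y$. The trace of $(Y^\top Y)^{-1}$ is the sum of the inverse squared distances of each column to the span of the others (the negative second moment identity of Tao and Vu, 2010).

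In distribution, $X$ is $\gamma^{-1/2}$ times a standard Gaussian matrix plus an independent matrix. Conditionally on that matrix and the other columns, each squared distance stochastically dominates $\chi^2_{d'-d+l+1}/\gamma$. By interlacing,

$$\mathrm EL_t\le l+nt\,\mathrm E\operatorname{tr}(Y^\top Y)^{-1}\le l+\frac{\gamma ntd}{d'-d+l-1}.$$

Choose $l=0$ if $p\le n/4$, and $l=\lceil n\sqrt t\rceil+1$ otherwise. If $l\ge d$, simply use $L_t\le l$. For $t\le1$ we obtain $\mathrm EL_t\le Cp(\sqrt t+1/n)$. Now set $t=\sqrt\epsilon$. ∎

Since $d\ge cp$, Lemma 1 and Markov's inequality give a constant $\epsilon_0\in(0,1)$ such that $\hat\sigma_{\lceil d/2\rceil}\ge\epsilon_0\nu$ with probability at least $7/8$. If $p>m_1/4$, then $\nu\ge c$, and we can use $w_i\ge\hat\sigma_i$. If $p\le m_1/4$, then (G4) gives $\widehat\Sigma_1\succeq cI$ with probability at least $7/8$. In both cases, with probability at least $3/4$,

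$$\hat\sigma_i\ge\epsilon_0\nu\quad\text{and}\quad w_i\ge c\qquad\text{for all }i\le\lceil d/2\rceil.\tag{9}$$

For $\tau\ge0$ and $\epsilon_0/\sqrt n\le\eta\le C$, a *$(\tau,\eta)$-ramp* is a smooth, odd, nondecreasing $h$ that equals $0$ on $[0,\tau]$, equals $1$ on $[\tau+\eta,\infty)$, and has $h'\le2/\eta$.

**Lemma 2.** *Let $v=\operatorname{Var}T_k$. For every $(\tau,\eta)$-ramp $h$,*

$$v\ge\frac{c\,\{\mathrm E\sum_{i\le k}h(\hat\sigma_i)w_i\}^2}{n(1+r_h)(1+\nu/\eta)},\tag{10}$$

$$\mathcal W(T_k)\le\frac{C\sqrt{r_h}}{n^{3/2}\eta v}+C\left\{\frac{\mathrm E\,\xi^2\|\widehat Q-h(M)\|_F^2}{nv}\right\}^{1/2}.\tag{11}$$

**Proof.** Apply (G3) to the field with blocks $V_s=\pm X_sh(M)\Sigma_s^{-1/2}$. The formula for $\dot M$ gives

$$\langle\nabla T_k,V\rangle=2\sum_{i\le k}h(\hat\sigma_i)w_i.$$

Differentiating the factors $X_s$ and $h(M)$ in turn,

$$|V|^2+\|DV\|_{\rm HS}^2\le Cn\xi^2\Big(\|h(M)\|_F^2+\sum_{i,l}h_{il}^2v_{il}\Big)\le Cn\xi^2\big(\|h(M)\|_{(p)}+\Gamma_h/\eta\big).$$

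By (6), the event $\{\xi>C\}$ contributes at most $Cp^2e^{-n/2}/(n\eta^2)\le C$ to $\mathrm E(\xi^2\Gamma_h/\eta)$. On its complement use (8). The expectation of the last display is then at most $Cn(1+r_h)(1+\nu/\eta)$, which proves (10).

For $F=\operatorname{tr}f(M)$ we have $|\nabla F|\le C\xi\|h(M)\|_F/\sqrt n$, whose $L^4$ norm is at most $C\sqrt{r_h/n}$. By (7), $\|\nabla^2F\|\le C\xi^2/(n\eta)$. Let $\rho^2=\operatorname{Var}(T_k-F)/v$. By (G1), $\rho$ is bounded by the second term of (11).

If $\rho>1/2$, then (11) is trivial. Otherwise $\operatorname{Var}F\ge v/4$, and the standardized versions of $T_k$ and $F$ differ by at most $2\rho$ in $L^2$. Applying (G2) to $F$ proves (11). ∎

**The first bound.** Put $x=\sqrt n\,\bar g_k$. We may assume $x\ge C_1p^{1/4}$ for a large constant $C_1$. Take the ramp with $\eta=\bar g_k/3$ and $\tau=\mathrm E\hat\sigma_{k+1}+\eta$. By (3), $h(M)=\widehat Q$ outside an event of probability at most $Ce^{-cx^2}\le1/4$.

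As $p\le x^4$, it follows that $r_h\le Ck$. By (9), the expectation in (10) is at least $ck$. Hence $v\ge ck/\{n(1+\sqrt p/x)\}$, and (11) gives

$$\mathcal W(T_k)\le\frac{C(1+\sqrt p/x)}{x\sqrt k}+C\big\{p(1+\sqrt p/x)e^{-cx^2}\big\}^{1/2}\le\frac{Cp^{1/4}}x.$$

**The second bound.** A $(0,\epsilon_0\nu)$-ramp in (10), together with (9), gives $v\ge ck^2/(np)$.

In (11) use a different ramp, with $\eta=p^{1/10}/\sqrt n=p^{-2/5}\nu$ and $\tau=(\mathrm E\hat\sigma_k-\eta/2)_+$. By (3) and $\hat\sigma_k>0$, we have $\tau<\hat\sigma_k<\tau+\eta$ except with probability at most $C\exp(-cp^{1/5})$. When this holds, $\widehat Q$ and $h(M)$ agree on every $u_i$ with $\hat\sigma_i\notin(\tau,\tau+\eta)$.

Lemma 1, applied to this interval and its reflection, and the tail bound for $\xi$ give $\mathrm E\,\xi^2\|\widehat Q-h(M)\|_F^2\le Cp^{9/10}$. Therefore

$$\mathcal W(T_k)\le Cp^{7/5}/k^2+Cp^{19/20}/k.$$

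The second term dominates when $k\ge p^{19/20}$, and the claim is trivial otherwise. ∎

## A.3 Proofs of Proposition 2 and Corollary 1

Write $T_k=\langle Q,M\rangle+R$, where $R=\langle\widehat Q-Q,M\rangle\ge0$. The linear term has mean $\|\Delta\|_{(k)}$ and variance

$$2\sum_s\operatorname{tr}\{(Q\Sigma_s)^2\}/m_s=\{1+O(1/n)\}\,\omega_{1:k}^2/n.$$

Condition 1 gives $\omega_{1:k}^2\asymp k$.

**Upper bounds.** We use a signed version of the curvature lemma of Vu and Lei (2013). The matrix $Q$ attains the maximum in (5) for $\Delta-g_kQ$. Since $\|\widehat Q\|_F^2=\|Q\|_F^2=k$,

$$\langle Q-\widehat Q,\Delta\rangle\ge g_k\langle Q-\widehat Q,Q\rangle=g_ky^2/2,\qquad y=\|\widehat Q-Q\|_F.$$

As $\widehat Q-Q$ has rank at most $2k$,

$$0\le R\le\sqrt{2k}\,y\|M-\Delta\|-g_ky^2/2.$$

Thus $y\le2\sqrt{2k}\|M-\Delta\|/g_k$ and $R\le k\|M-\Delta\|^2/g_k$. By (4) and (G1),

$$\mathrm ER\le Ck\nu^2/g_k,\qquad \operatorname{Var}R\le C\,\mathrm E(\xi^2y^2)/n\le Ck\nu^2/(ng_k^2).$$

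This proves the variance statement and the upper bound on the bias.

**Lower bound.** Let $P=Q^2$, a projection of rank $k$, and put $P'=I-P$ and $Y=\|P'MP\|_F^2$. For $t>0$, the matrix $A=t(P'MQ-QMP')$ is antisymmetric. Its commutators satisfy

$$\langle[A,Q],M\rangle=2tY,\qquad \|[A,[A,Q]]\|_{(p)}\le4\|A\|_F^2=8t^2Y.$$

The matrix $e^AQe^{-A}$ is feasible in (5), so Taylor's formula gives $R\ge2tY-4t^2Y\|M\|$.

As $Y$ is a sum of squares of quadratic polynomials in $G$, Gaussian hypercontractivity gives $\|Y\|_{L^2}\le9\,\mathrm EY$. Thus $\mathrm E(Y\|M\|)\le C\,\mathrm EY$, and a small constant $t$ yields $\mathrm ER\ge c\,\mathrm EY$. For unit vectors $z,z'$ we have $\operatorname{Var}(z^\top Mz')\ge1/(\gamma^2m_1)$. Hence $\mathrm EY\ge ck(p-k)/n$. ∎

**Proof of Corollary 1.** If $g_k/\nu\to\infty$, then $\sqrt n\,\bar g_k/\sqrt p\to\infty$. Theorem 1 and Proposition 2 give (a). Under the assumption of (b), we have $g_k/\nu\to\infty$, and the standardized bias $b_n=\sqrt n\,\mathrm ER/\omega_{1:k}$ tends to zero. This proves (b) and sufficiency in (c).

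For necessity, the left side of (1) has mean $b_n$ and, by (2), bounded variance. If it converges to $\mathcal N(0,1)$, tightness makes $b_n$ bounded, and uniform integrability then gives $b_n\to0$. But $b_n\ge cp\sqrt{k/n}$ when $k\le p/2$. ∎

## A.4 The permutation distribution under the alternative

Let $\phi_0=|\operatorname{tr}(\cdot)|$ and $\phi_k=\|\cdot\|_{(k)}$ for $k\ge1$. Define

$$\mu_k(j)=\mathrm E\phi_k(M_j),\qquad j_0=\lfloor n_1n_2/n\rfloor,\qquad \delta_k=\mu_k(0)-\mu_k(j_0).$$

At $j_0$, all four cells have at least $cn$ rows, and $\mathrm EM_{j_0}=\theta\Delta$ with $0\le\theta\le1/2$. By Jensen's inequality and (4),

$$\delta_1\ge\|\Delta\|/2-C\nu.\tag{12}$$

**Lemma 3.** *For $k\ge1$ and every $j$, $|\mu_k(j)-\mu_k(j_0)|\le C|j-j_0|\,\|\Delta\|_{(k)}/n$. For $k=0$ the same holds with $\|\Delta\|_{(p)}$.*

**Proof.** Take a cell $\mathcal C$ with covariance $\Sigma_s$, and let $A=\Sigma_{3-s}^{1/2}\Sigma_s^{-1/2}-I$. The identity

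$$\Sigma_1^{1/2}-\Sigma_2^{1/2}=\int_0^\infty e^{-t\Sigma_1^{1/2}}\Delta\, e^{-t\Sigma_2^{1/2}}dt$$

shows that $\|A\|_{(k)}\le C\|\Delta\|_{(k)}$. In particular $\|A\|\le C$.

Let $S$ be a uniform subset of $\mathcal C$ of size $l$, with coordinate projection $P_S$. The matrix $Z'=Z+P_SZA^\top$ converts these rows to the other covariance, and the law of $Z'^\top WZ'$ does not depend on $S$. We have $\|\mathrm E_SP_S\|=l/|\mathcal C|$. Since $-\|W\|P_S\preceq P_SWP_S\preceq\|W\|P_S$, also $\|\mathrm E_S(P_SWP_S)\|\le\|W\|l/|\mathcal C|$. Expanding the product,

$$\|\mathrm E_S(Z'^\top WZ')-Z^\top WZ\|_{(k)}\le C\xi^2\,l\,\|\Delta\|_{(k)}/|\mathcal C|.$$

By Jensen's inequality, the conversion lowers $\mathrm E\phi_k$ by at most $Cl\|\Delta\|_{(k)}/|\mathcal C|$. For $k=0$, use that $\phi_0$ is a seminorm bounded by $\phi_p$.

Passing from $j$ to $j_0$, or from $j_0$ to $j$, takes one conversion in each group with $l=|j-j_0|$. In either direction, the shrinking cell starts with at least its size at $j_0$. So $|\mathcal C|\ge cn$, and both inequalities follow. ∎

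Define the uniform errors

$$\zeta_0=\max_{0\le k\le p}|T_k-\mu_k(0)|,\qquad \zeta_b=\max_{0\le k\le p}|T_k^{(b)}-\mu_k(j_0)|\quad(b\ge1).$$

**Lemma 4.** *For $4\le q=O(n)$ and every $b\ge0$,*

$$\|\zeta_b\|_{L^q}\le C\sqrt q\,\nu(1+\|\Delta\|_F).$$

*Also, $T_1-\mu_1(0)$ and $T_1^{(1)}-\mu_1(j_0)$ have $L^q$ norm at most $C\sqrt{q/n}$.*

**Proof.** Fix $j$. Each set $\{1,\dots,k\}$ is a disjoint union of dyadic blocks, at most one of each length. There are at most $p/2^i$ blocks of length $2^i$. By (2),

$$\Big\|\max_{1\le k\le p}|\phi_k(M_j)-\mu_k(j)|\Big\|_{L^q}\le C\sum_{2^i\le p}(p/2^i)^{1/q}\sqrt{2^iq/n}\le C\sqrt q\,\nu.$$

The same bound holds for $k=0$, since $\phi_0$ is $\sqrt p$-Lipschitz.

For a uniform permutation, the number $J$ of moved observations is independent of the data and hypergeometric with mean $n_1n_2/n$. Hoeffding's (1963) inequality gives $\|J-j_0\|_{L^q}\le C\sqrt{qn}$. Now apply Lemma 3 with $\|\Delta\|_{(p)}\le\sqrt p\,\|\Delta\|_F$. For the last claim, use (2) with $L=1$ and Lemma 3 with $\|\Delta\|\le\gamma$. ∎

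**Lemma 5.** *There is a constant $C_2$ such that, if $x=\|\Delta\|_F\ge C_2\nu$, then $\max_{k\in\mathcal K^*}\delta_k\ge cx(1+x)$.*

**Proof.** Let $\psi(A,A')=\operatorname{tr}A\operatorname{tr}A'+\langle A,A'\rangle$, which is an inner product, and put $\psi_s=\psi(\Sigma_s,\Sigma_s)$. Wick's formula gives

$$\mathrm E\|M_j\|_F^2=\|\mathrm EM_j\|_F^2+\sum_{a,a'}W_{aa'}^2\,\psi(\Sigma_{(a)},\Sigma_{(a')}).$$

Since $2\psi(A,A')\le\psi(A,A)+\psi(A',A')$, the last sum is at most $\sum_a(W^2)_{aa}\psi(\Sigma_{(a)},\Sigma_{(a)})$, with equality when $j=0$. In group $s$, $(W^2)_{aa}=1/(n_sm_s)$. Consequently

$$\mathrm E\|M_0\|_F^2-\mathrm E\|M_{j_0}\|_F^2\ge\tfrac34x^2-|\kappa|,\qquad \kappa=j_0(\psi_1-\psi_2)\Big(\frac1{n_1m_1}-\frac1{n_2m_2}\Big).$$

We have $\kappa=0$ if $n_1=n_2$, and $|\kappa|\le C\nu^2(1+|\operatorname{tr}\Delta|)$ in general.

*Case $|\kappa|\le x^2/4$.* Put $a_i=\mathrm E\sigma_i(M_0)$ and $b_i=\mathrm E\sigma_i(M_{j_0})$. By (2), $\sum_i\operatorname{Var}\sigma_i(M_0)\le C\nu^2$. By Jensen's inequality, $\sum_ib_i^2\le\mathrm E\|M_{j_0}\|_F^2$. Hence $\sum_i(a_i^2-b_i^2)\ge x^2/4$ when $C_2$ is large.

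The sequence $t_i=a_i+b_i$ is nonincreasing and vanishes for $i>\min(n,p)$. Summation by parts, as in the proof of Ky Fan's dominance principle, gives

$$\frac{x^2}4\le\sum_it_i(a_i-b_i)=\sum_{k=1}^{\min(n,p)}(t_k-t_{k+1})\delta_k\le t_1\max_{k\in\mathcal K^*}\delta_k.$$

By (4), $t_1\le C(\nu+\|\Delta\|)\le C\min(x,1)$. This proves the claim.

*Case $|\kappa|>x^2/4$.* Then $n_1\ne n_2$, so $0\in\mathcal K^*$. For large $C_2$ we also have $|\operatorname{tr}\Delta|\ge cx^2/\nu^2$. Applying (2) to the trace,

$$\delta_0\ge|\operatorname{tr}\Delta|/2-C\nu\ge cx^2/\nu^2.$$

Since $\nu^2\le C\min(x,1)$, the claim follows again. ∎

## A.5 Proof of Theorem 2

Constants here may also depend on $\alpha$ and $\beta$.

**The statistic $T_{{\rm min}p}$.** For each $k$, at most a fraction $u$ of the datasets have an individual $p$-value of at most $u$. Under either ranking convention, the final $p$-value is therefore at most

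$$(|\mathcal K|+1)\,T^{(0)}_{{\rm min}p}\le L\,T^{(0)}_{{\rm min}p},\qquad L=3\min(n,p).$$

Fix an index $k$ that always belongs to $\mathcal K$. As $B\ge2L/\alpha$, the test rejects whenever at most $B\alpha/(2L)$ permutations have $T_k^{(b)}\ge T_k$. By Markov's inequality, the Type II error is at most

$$(6p/\alpha)\,\mathbb P(T_k^{(1)}\ge T_k).$$

Take $q=4+\log\{6p/(\alpha\beta)\}\le C\log(ep)$. Suppose that

$$\delta_k\ge3\,\|T_k^{(1)}-T_k+\delta_k\|_{L^q}.$$

Then $\mathbb P(T_k^{(1)}\ge T_k)\le3^{-q}$, and the Type II error is at most $\beta$.

In (a), take $k=1$. Lemma 4 bounds the norm by $C\sqrt{q/n}\le C\nu$, so (12) gives the required inequality for large $C_*$. In (b), take $k$ from Lemma 5. Then $\delta_k\ge cx(1+x)$, while Lemma 4 bounds the norm by $C\sqrt q\,\nu(1+x)$. The inequality again holds for large $C_*$.

**The statistic $T_{\rm RACT}$.** For each $k$, the squares of the $B$ standardized permuted values sum to at most $B$. As $K\le p$, at most $B\alpha/2$ permutations have $T^{(b)}_{\rm RACT}\ge\sqrt{2p/\alpha}$. Since $B\ge2/\alpha$, the test rejects whenever $T^{(0)}_{\rm RACT}\ge\sqrt{2p/\alpha}$.

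By Lemma 4 and Markov's inequality, with probability at least $1-\beta$ the three quantities $|T_1-\mu_1(0)|$, $|\hat\mu_1-\mu_1(j_0)|$ and $\hat s_1$ are all at most $C/\sqrt n$. On this event, (12) gives $T^{(0)}_{\rm RACT}\ge c(C_*-C)\sqrt p$. This completes (a).

**The statistic $T_{\max}$.** Put $y=\max_{k\in\mathcal K^*}|T_k-\mu_k(j_0)|$ and $\bar\zeta=B^{-1}\sum_{b=1}^B\zeta_b$. As $B\ge2$, the triangle inequality gives

$$T^{(0)}_{\max}\ge2y/3-\bar\zeta,\qquad T^{(b)}_{\max}\le y/3+\bar\zeta+\zeta_b\quad(b\ge1).$$

At most $B\alpha/2$ permutations have $\zeta_b>2\bar\zeta/\alpha$, so the test rejects whenever $y>12\bar\zeta/\alpha$.

Lemma 5 gives $y\ge cx(1+x)-\zeta_0$. Lemma 4 gives $\mathrm E(\zeta_0+12\bar\zeta/\alpha)\le C\nu(1+x)$. By Markov's inequality the Type II error is at most $C\nu/x$, which proves (c). ∎

**Remark 1.** The theorem of VHP standardizes by the exact null moments and uses a threshold $t$ with $\mathbb P_{H_0}(T_{\rm RACT}\ge t)\ge c_0\alpha$. Let $K\le\min(n,p)$ be deterministic, and let the null covariance satisfy Condition 1(iii). Chebyshev's inequality gives $t\le\sqrt{K/(c_0\alpha)}$. By (2) and (4),

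$$\mathrm E_{H_0}T_1+t\sqrt{\operatorname{Var}_{H_0}T_1}\le C\nu,$$

with $C$ depending also on $c_0$. Under the alternative, $T_1\ge\|\Delta\|-O_P(\nu)$. That test is therefore consistent whenever $\|\Delta\|/\nu\to\infty$.

## A.6 Proof of Proposition 3

**(a)** Let $\Sigma_2=I$ and $\Sigma_1=I+c_*\nu zz^\top$, where $z$ is uniform on $\{\pm p^{-1/2}\}^p$ and $c_*\le1/(2\sqrt\gamma)$. Let $z'$ be an independent copy of $z$. The $\chi^2$ divergence of this mixture from the null $\Sigma_1=\Sigma_2=I$ satisfies

$$1+\chi^2=\mathrm E\{1-c_*^2\nu^2(z^\top z')^2\}^{-n_1/2}\le\mathrm E\exp\{c_*^2p(z^\top z')^2\}\le(1-2c_*^2)^{-1/2}.$$

The last step uses that $\sqrt p\,z^\top z'$ is sub-Gaussian with variance proxy one. For small $c_*$ the total variation distance is at most $\epsilon$, so the power averaged over $z$ is at most $\alpha+\epsilon$.

**(b)** Here $Z=\Lambda^{1/2}G$, where $\Lambda$ is diagonal with entries $2$ and $1$ according to the sample of origin. For large $\gamma_0$, (G4) shows that $0.97pI\preceq GG^\top\preceq1.03pI$ with probability tending to one. On this event, for every relabeling and every $i\le n$,

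$$0.97p\,\sigma_i(A)\le\sigma_i(M_j)\le1.03p\,\sigma_i(A),\qquad A=\Lambda^{1/2}W\Lambda^{1/2}.$$

For the observed labels, $\|A\|=\max(2/m_1,1/m_2)=\{3+o(1)\}/n$. Hence $T_k\le3.1\,kp/n$ for all $1\le k\le n$ when $n$ is large.

For a general relabeling, the two blocks of $A$ are semidefinite, so

$$\|A\|_{(n)}=(2-j/n_1)+(1+j/n_2)=3+j/n_1.$$

Since $\mathrm EJ=n_1/3$ and $\log B=o(n)$, Hoeffding's inequality shows that all $B$ permutations have $J\ge n_1/4$ with probability tending to one. Then, for all $b\ge1$ and $1\le k\le n$,

$$T_k^{(b)}\ge\frac kn\,T_n^{(b)}\ge0.97\times3.25\,\frac{kp}n>T_k.$$

Every permuted dataset is thus at least as extreme as the observed one, and both $p$-values equal one. ∎
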